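# Tight Social Cost Bounds for Collusion-Resistant Bridge Location Between Regions with Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Two regions, modeled as parallel lines, each contain one facility. A planner connects them by a perpendicular bridge that may be built anywhere and is free to cross. The regions contain $n$ and $m$ agents, where $1\le m\le n$. Each agent has a private location and travels to the nearer facility. We study the social cost of group-strategyproof (GSP) and strong group-strategyproof (SGSP) mechanisms when agents compare lotteries by expected cost.

For randomized SGSP mechanisms, Qin et al. (2026) placed the best approximation ratio between $1.1$ and $1+2mn/(m+n)$. We determine its infimum for every $m$ and $n$, in terms of an explicit system in three real unknowns. For $m=n$ it equals $1+2n^2/(3n+1)$ and is attained. For deterministic SGSP mechanisms, we raise the lower bound from $1+m$ to the tight value $1+2m$. For randomized GSP mechanisms, where the previous bounds were $1.1$ and $2$, we construct a $3/2$-approximation and show that it is optimal.

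## 1 Introduction

A new bridge can give residents on one bank of a river a shorter route to a station or hospital on the other. The two banks generally want the bridge in different places. When the planner relies on reported locations, residents may misreport, alone or in groups. Approximate mechanism design without money [Procaccia and Tennenholtz, 2013] asks how much efficiency must be given up to prevent this.

Qin et al. [2026] introduced a model in which each bank has one facility and every agent uses whichever is nearer. Collusion has two particular features in this model. First, some agents never use the bridge, so they can lie on behalf of others at no cost. Second, although no single bridge helps both banks, a lottery over bridges can. A randomized mechanism must therefore resist coalitions that span the river.

This paper asks how far the social cost guarantees of Qin et al. can be improved while keeping their resistance to collusion. In particular, their randomized SGSP bounds leave open whether a constant ratio is possible. We show that it is not, and we find the exact limit for all population sizes.

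### 1.1 Related Work

**Facility Location without Prelocated Facilities.** Procaccia and Tennenholtz [2013] studied truthful facility location on a line, where the median minimizes the social cost and resists coalitions. Chan, Lin and Wang [2025] examined GSP and SGSP mechanisms for the maximum cost and proved a lower bound for randomized SGSP mechanisms.

**Facility Location with Prelocated Facilities.** Chan and Wang [2023] added a shortcut to a line with a fixed facility. Chan et al. [2025] reconnected two regions separated by an obstacle. In the bridge model of Qin et al. [2024], every agent must cross. The closest work is Qin et al. [2026], whose model we use and whose bounds appear in Table 1. Their deterministic SGSP lower bound already exploits indifferent agents. Geng et al. [2026] extended the model to optional preferences and studied deterministic strategyproof mechanisms.

**Auctions with Money Burning.** The maximum cost mechanism of Qin et al. [2026] places the bridge beyond a facility. The resulting detour acts like the payment in a second-price auction, and we borrow this device. Hartline and Roughgarden [2008] studied such wasted payments in general, including a mixture of a lottery and a second-price auction for two bidders under a different benchmark. Our randomized lower bound combines a one-sided version of the envelope formula of Myerson [1981] with a feasibility inequality in the style of Border [1991]. All facts needed for our new bounds are proved below.

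### 1.2 Our Results

Table 1 summarizes the results.

| Social cost | Qin et al. [2026] | Optimal ratio |
|---|---|---|
| Randomized GSP | $[1.1,\ 2]$ | $3/2$ (Theorem 1, Corollary 1) |
| Randomized SGSP | $[1.1,\ 1+\frac{2mn}{m+n}]$ | $\gamma(m,n)$ (Theorems 2 and 3) |
| Deterministic SGSP | $[1+m,\ 1+2m]$ | $1+2m$ (Theorem 4) |

*Table 1: Bounds for $1\le m\le n$. The value $\gamma(m,n)$ is an infimum. The deterministic upper bound is due to Qin et al.*

The quantity $\gamma(m,n)$ is defined in Section 3.2. It satisfies $\gamma(n,n)=1+\frac{2n^2}{3n+1}$, compared with the previous upper bound $1+n$. If $m\to\infty$ and $m/n\to\mu$, then

$$
\frac{\gamma(m,n)}{m}\longrightarrow
\begin{cases}
\dfrac{4}{3(1+\mu)}, & \frac13\le\mu\le1,\\[2mm]
\dfrac{2}{1+\sqrt{3\mu}}, & 0\le\mu\le\frac13 .
\end{cases}\tag{1}
$$

For fixed $m$ and $n\to\infty$, it tends to the deterministic value $1+2m$. Thus randomization saves a factor approaching $3$ for large equal populations, and the saving vanishes as the populations become unbalanced. Our lower bounds assume neither anonymity nor any regularity of the mechanism.

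## 2 Model

Two parallel lines $L_1,L_2$ have facilities at coordinates $1$ and $0$, respectively. A set $N$ of $n\ge1$ agents has locations $x_i\in\mathbb R$ on $L_1$, and a set $M$ of $m\ge1$ agents has locations $y_j\in\mathbb R$ on $L_2$. For a bridge at $s\in\mathbb R$, the costs are

$$
c_1(x,s)=\min\{|x-1|,\ |x-s|+|s|\},\qquad c_2(y,s)=\min\{|y|,\ |y-s|+|s-1|\}.
$$

The reflection $t\mapsto1-t$ exchanges the two sides, so we assume $m\le n$. The *mirror* of a statement is obtained by exchanging the sides.

A mechanism $f$ maps reported locations to a distribution over $s$, and all costs are taken in expectation. It is *strategyproof* (SP) if no agent can lower her cost by misreporting. It is *GSP* if no coalition can misreport so that every member's cost falls. It is *SGSP* if no coalition can misreport so that some member's cost falls and no member's cost rises. As in Qin et al. [2026], some members of a coalition may report truthfully.

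The social cost $SC$ is the sum of all costs. For fixed $m,n$, a mechanism is a $\gamma$-approximation if $SC(f)\le\gamma\min_sSC(s)$ on every instance.

**Notations.** An agent's *utility* is her distance to her own region's facility minus her cost. Her *value* is $1-2x_i$ if she is in $N$ and $2y_j-1$ if she is in $M$. Her *bid*, denoted $v_i$ or $w_j$, is her value truncated to $[0,1]$. An agent is *active* if her bid is positive. Let $N_1\subseteq N$ and $M_2\subseteq M$ be the sets of active agents, with sizes $n_1$ and $m_2$. Write $t^+=\max\{t,0\}$ and $t\wedge t'=\min\{t,t'\}$.

**Proposition 1.** *An agent of $N$ with value $z$ has utility $\big(\min\{z,\,1,\,1-2s,\,z+2s\}\big)^+$. For an agent of $M$, replace $s$ by $1-s$.*

*Proof.* If $x\ge\frac12$, then $|x-s|+|s|\ge x\ge|x-1|$, so the utility is zero. Otherwise, subtract $|x-s|+|s|=\max\{x,-x,2s-x,x-2s\}$ from $1-x$ and take the positive part. ∎

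In particular, no agent's utility exceeds her bid, and inactive agents are indifferent among all outcomes. We use the following outcomes and their mirrors. Both give $M$ zero utility.

- *Serve $N$ at price $\pi\ge0$:* set $s=-\pi/2$. An agent of $N$ with value $z$ receives $1\wedge(z-\pi)^+$.
- *Serve $N$ with cap $t\in(0,1]$:* set $s=(1-t)/2$. Agent $i\in N$ receives $v_i\wedge t$.

An instance is *contested* if $n_1,m_2>0$. On any other instance, our mechanisms return $s=1$ if $n_1=0$ and $s=0$ otherwise. This gives every agent her largest possible utility, so we only describe the mechanisms on contested instances.

## 3 Social Cost

We first give a sufficient condition for an approximation guarantee. We then present the GSP and SGSP mechanisms, followed by the matching lower bounds.

**Proposition 2.** *Fix an instance, a lottery over bridges, and $\rho\ge0$. Let $u_i,u_j$ be the expected utilities the agents would have if their values equaled their bids. Suppose that*

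$$
\sum_{i\in N_1}(v_i-u_i)-\sum_{j\in M_2}u_j\le\rho\Big(\sum_{i\in N_1}(1-v_i)+\sum_{j\in M_2}(1+w_j)\Big)\tag{2}
$$

*and its mirror both hold. Then the social cost of the lottery is at most $1+2\rho$ times the optimum.*

*Proof.* The bridge $s=0$ gives utility $v_i$ to each $i\in N$ and zero to $M$. Utility is nondecreasing in value, so the lottery's social cost exceeds $SC(0)$ by at most the left side of (2). The expression in parentheses is at most $2SC(0)$. The mirror inequality gives the same comparison with $SC(1)$.

By Proposition 1, every agent weakly prefers $0$ to any $s\le\frac12$, and $1$ to any $s\ge\frac12$. Hence one of $0,1$ is optimal, as Qin et al. [2026] observed. ∎

### 3.1 GSP Mechanism for Social Cost

A fixed mixture of deterministic GSP mechanisms need not be GSP, because agents can trade a loss in one branch for a gain in another. Our mechanism combines an auction with a lottery over caps. The caps are chosen so that the losing side cannot profitably offer the winning side a lower price.

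For $t\in[0,1]$, let

$$
k(t)=|\{i:v_i>t\}|,\quad \ell(t)=|\{j:w_j>t\}|,\quad S_N(t)=\int_0^tk^{3/2},\quad S_M(t)=\int_0^t\ell^{3/2}.
$$

Define $G(\xi)=\xi/4$ for $0\le\xi\le1$ and $G(\xi)=\frac12-\frac1{4\xi}$ for $\xi\ge1$. This function is strictly increasing, concave and continuously differentiable. It satisfies $G(\xi)+G(1/\xi)=\frac12$ for $\xi>0$, so the probabilities below sum to one.

**Mechanism 1.** On a contested instance, choose one of the following outcomes.

- *Lottery.* For $i=1,\dots,n_1$, with probability $G(\frac{i}{m_2})-G(\frac{i-1}{m_2})$, serve $N$ with cap equal to its $i$-th highest bid. For $j=1,\dots,m_2$, with probability $G(\frac{j}{n_1})-G(\frac{j-1}{n_1})$, serve $M$ with cap equal to its $j$-th highest bid.
- *Auction*, with probability $\frac12$. If $S_N(1)>S_M(1)$, serve $N$ at the unique price $\pi<1$ with $S_N(\pi)=S_M(1)$. If $S_M(1)>S_N(1)$, do the mirror. In a tie, return $s=\frac12$, which gives everyone zero utility.

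**Theorem 1.** *Mechanism 1 is GSP and has approximation ratio $3/2$ for the social cost.*

*Proof.* The probability that $N$ is served with a cap above $t$ is $G(k(t)/m_2)$. The lottery therefore contributes

$$
\int_0^{v_i}G\big(k(t)/m_2\big)\,dt\tag{3}
$$

to the utility of $i\in N$. The mirror formula holds for $M$.

**Incentives.** Suppose every member of a coalition $C$ strictly gains. Primes denote quantities after the misreport. The true instance is contested and all members are active, so $n_1'\le n_1$ and $m_2'\le m_2$. The reported instance is also contested, since otherwise some member would receive zero utility. By symmetry, assume that $M$ does not win the auction after the misreport.

**Step 1.** With $\lambda=n_1'/n_1$, we show that

$$
m_2'\ge\lambda m_2,\qquad S_M'(1)\ge\lambda^{3/2}S_M(1).\tag{4}
$$

Put $\xi=\ell/n_1$, $\xi'=\ell'/n_1'$ and $D(t)=\int_0^t\big(G(\xi')-G(\xi)\big)$. Members of $C\cap M$ must gain in the lottery, so $D>0$ at each of their true bids. Also $D(0)=0$.

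These bids divide $[0,1]$ into intervals. Inside one interval, write $\ell=\ell_0+d$ and $\ell'=\ell_0+\ell_1$. Here $\ell_0$ counts the nonmembers, $\ell_1$ counts the members' reports, and $d$ is constant. Then

$$
\xi'-\xi=\Big(\frac1{n_1'}-\frac1{n_1}\Big)\ell_0+\frac{\ell_1}{n_1'}-\frac d{n_1}
$$

is nonincreasing. The integrand of $D$ can thus change sign only from positive to negative, and $D$ is minimized at an endpoint of the interval. Above the highest member's bid, or everywhere if $C\cap M=\emptyset$, we have $d=0$ and the integrand is nonnegative. Hence $D\ge0$ on $[0,1]$. Taking $t$ near zero gives the first inequality in (4).

For the second we use the standard weak majorization argument [Marshall et al., 2011]. The function $\Phi=(G^{-1})^{3/2}$ is convex and increasing. With $\dot\Phi$ denoting its derivative,

$$
\int_0^1\big(\xi'^{\,3/2}-\xi^{3/2}\big)\ge\int_0^1\dot\Phi(G(\xi))\,\big(G(\xi')-G(\xi)\big).
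$$

The factor $\dot\Phi(G(\xi(t)))$ is a nonnegative, nonincreasing step function. The right side is therefore a nonnegative combination of values of $D$. This proves (4).

**Step 2.** We show that (4) implies $C\cap N=\emptyset$. Otherwise, let $i\in C\cap N$ have the lowest true bid. For $t<v_i$, all of $C\cap N$ is counted in $k(t)$, and $n_1-n_1'$ of these agents now bid zero. Therefore

$$
k'(t)\le k(t)-(n_1-n_1')\le\lambda k(t).
$$

By (3) and (4), agent $i$ does not gain in the lottery. So $N$ must win the new auction at a price $\pi'<v_i$. But then

$$
\lambda^{3/2}S_N(\pi')\ge S_N'(\pi')=S_M'(1)\ge\lambda^{3/2}S_M(1).
$$

Since $S_N$ is strictly increasing on $[0,v_i]$, side $N$ wins the truthful auction at a price of at most $\pi'$. Thus $i$ does not gain, a contradiction.

It follows that $C\subseteq M$, so the reports of $N$ are unchanged. The mirror of (4), with $\lambda=m_2'/m_2\le1$, then holds trivially. The mirror of Step 2 gives $C\cap M=\emptyset$. Hence the mechanism is GSP.

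**Approximation ratio.** By symmetry it suffices to prove (2) with $\rho=\frac14$. Let $\pi$ be the price if $N$ wins the auction, and let $\pi=1$ otherwise. In both cases $S_N(\pi)\le S_M(1)$. We have $\sum v_i=\int_0^1k$, $\sum w_j=\int_0^1\ell$, and

$$
\sum u_i+\sum u_j\ge\int_0^1\big(kG(k/m_2)+\ell G(\ell/n_1)\big)+\frac12\int_\pi^1k .
$$

Define

$$
\psi(k)=4kG(k/m_2)-2k+m_2=\frac{((m_2-k)^+)^2}{m_2},\qquad\varphi(\ell)=4\ell G(\ell/n_1)+\ell .
$$

After multiplying (2) by four, it is enough to show that

$$
\int_0^1\varphi(\ell)+\int_0^\pi\big(\psi(k)+n_1-3k\big)+\int_\pi^1\big(\psi(k)+n_1-k\big)\ge0 .
$$

The last integrand is nonnegative. We will find $\nu\ge0$ such that, for all real $\ell\in[0,m_2]$ and $k\in[0,n_1]$,

$$
\varphi(\ell)\ge\nu\ell^{3/2},\qquad\psi(k)+n_1-3k+\nu k^{3/2}\ge0.\tag{5}
$$

The first two integrals then sum to at least $\nu(S_M(1)-S_N(\pi))\ge0$. The existence of $\nu$ is unaffected by scaling $k,\ell,n_1,m_2$ together, so take $m_2=1$ and $n_1=\kappa$.

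**Case 1.** $\kappa\ge1$. Take $\nu=2/\sqrt\kappa$. The AM–GM inequality gives $\ell^2/\kappa+\ell\ge\nu\ell^{3/2}$ and $\kappa+2k^{3/2}/\sqrt\kappa\ge3k$. These imply (5).

**Case 2.** $\kappa<1$. Take $\nu=3-\kappa$, which is at most $2/\sqrt\kappa$ by AM–GM. For $\ell\le\kappa$, the first inequality follows as in Case 1. On $[\kappa,1]$, the function $\varphi(\ell)-\nu\ell^{3/2}=3\ell-\kappa-\nu\ell^{3/2}$ is concave, nonnegative at $\kappa$, and zero at $1$. So it is nonnegative.

The second expression in (5) is $(1-k)^2+\kappa-3k+(3-\kappa)k^{3/2}$. It is nondecreasing in $\kappa$, and $\kappa\ge k$. At $\kappa=k=\zeta^2$ it equals

$$
(1-\zeta)^2(1+2\zeta-\zeta^2-\zeta^3)\ge0 .
$$

This proves the upper bound, which Example 1 attains. ∎

**Example 1.** Let $x_1=0$ and $y_1=1$, with all other agents at their own facilities. Mechanism 1 returns $0,1,\frac12$ with probabilities $\frac14,\frac14,\frac12$. Its social cost is $\frac32$, and the optimum is $1$.

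### 3.2 SGSP Mechanism for Social Cost

The parameters of the next mechanism depend only on $m$ and $n$. Let

$$
q(t)=\frac{m+1}{m^2}e^{t/m},\qquad p(t)=\frac1m+\int_0^tq=mq(t)-1 .
$$

For $r,\theta,b\ge0$, put

$$
c=\theta q(r),\qquad\Delta=\frac{\theta^2}{m}+(1-r-\theta)\Big(2+\frac\theta m\Big)-\frac1n ,
$$

and consider the system

$$
n\theta c=1+b,\qquad b+cr+\int_0^rtq(t)\,dt=\frac1n,\qquad\Delta\ge0,\qquad b\Delta=0.\tag{6}
$$

**Proposition 3.** *For $1\le m\le n$, system (6) has a nonnegative solution. Every such solution satisfies $0<\theta^2\le m/n$ and $r+\theta\le1$.*

Fix a solution and define

$$
Z=p(r)+b+c,\qquad\gamma(m,n)=1+\frac2Z .
$$

Theorems 2 and 3 apply to every solution, so $\gamma(m,n)$ does not depend on the choice.

**Proposition 4.** *We have $\gamma(n,n)=1+\frac{2n^2}{3n+1}$. If $m\le n$, $m\to\infty$ and $m/n\to\mu$, then (1) holds. For fixed $m$, $\gamma(m,n)\to1+2m$ as $n\to\infty$.*

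Both propositions are proved in Appendix A.

**Mechanism 2.** Fix $\varepsilon\ge0$. On a contested instance, let $v$ and $w$ be the highest bids in $N$ and $M$. Choose a branch with probability proportional to its weight. The weights sum to $Z+\varepsilon$.

1. *Weight $1/m$.* Serve $N$ with cap $v$.
2. *Weight $b+\varepsilon$.* Serve $M$ with cap $w$.
3. *Weight $\int_0^rq$.* Draw $t\in[0,r]$ with density proportional to $q$. If $v>t$, serve $N$ at price $t$. Otherwise, serve $M$ at price $0$.
4. *Weight $c$.* If $v\ge r+\theta w$, serve $N$ at price $r+\theta w$. Otherwise, serve $M$ at price $(v-r)^+/\theta$.

**Theorem 2.** *If $b+\varepsilon>0$, Mechanism 2 is SGSP and has approximation ratio at most $\gamma(m,n)+2n\varepsilon/Z$ for the social cost. In particular, $\gamma(m,n)$ itself is achieved when $b>0$.*

*Proof.* **Incentives.** Suppose a coalition misreports so that some member gains and none loses. The true instance is contested, so every active agent has positive utility from branch 1 or 2. The reported instance is then also contested, since otherwise an active member would receive zero. Let $v',w'>0$ be the new highest bids. We compare the branches separately.

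*(i) An agent of $N$ can gain only in branch 4, and only if $w'<w$ and $v'\ge r+\theta w'$.*

Let her value be $z$. Branch 1 already gives her the largest possible utility, and branch 2 always gives her zero. Positive utility in branch 3 requires $z>t$. Since $t\le r<1$, this implies $v>t$, so she already obtains the same outcome. Positive utility in branch 4 requires $v'\ge r+\theta w'$ and $z>r+\theta w'$. If $w'\ge w$, then $v\ge z\wedge1\ge r+\theta w$, so $N$ is already served at a price that is no higher.

*(ii) An agent of $M$ can gain in some branch only if $v'<v$.*

Suppose $v'\ge v$, and let her value be $z$. She cannot gain in branch 1 or 2. If branch 3 now serves $M$, it also did so before. If branch 4 now gives her positive utility at price $\pi'$, then $\pi'<w'\le1$ and $\pi'<z$. Hence $(v-r)^+/\theta\le\pi'<z\wedge1\le w$, so $M$ is already served at a price that is no higher.

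Some member gains, so $v'<v$ or $w'<w$. If $w'<w$, a highest bidder of $M$ belongs to the coalition and strictly loses in branch 2. She must gain in another branch, so $v'<v$ by (ii). Thus $v'<v$ in either case.

A highest bidder of $N$ therefore belongs to the coalition and strictly loses in branch 1. By (i), $w'<w$ and $v'\ge r+\theta w'>r$. Now branches 3 and 4 give $M$ nothing. A highest bidder of $M$ is thus a member who strictly loses overall, a contradiction.

**Approximation ratio.** First let $\varepsilon=0$. In the notation of Proposition 2, $u_i=U_N^*(v_i,w)$ and $u_j=U_M^*(v,w_j)$, where

$$
\begin{aligned}
ZU_N^*(v,w)&=\int_0^vp(t\wedge r)\,dt+c\,(v-r-\theta w)^+,\\
ZU_M^*(v,w)&=\big(b+p(r)-p(v\wedge r)\big)w+c\Big(w-\frac{(v-r)^+}{\theta}\Big)^+.
\end{aligned}\tag{7}
$$

We claim that for $v,w\in[0,1]$,

$$
m\big(1-U_M^*(v,1)\big)-U_N^*(v,1)\le\frac{1+v}Z,\quad\text{with equality for }v\le r+\theta,\tag{8}
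$$

$$
n\big(1-U_N^*(1,w)\big)-U_M^*(1,w)=\frac{1+w}Z.\tag{9}
$$

After multiplication by $Z$, the left side of (8) equals $1$ at $v=0$. Its derivative is $mq(v)-p(v)=1$ on $(0,r)$ and $mc/\theta-p(r)=1$ on $(r,r+\theta)$. Beyond $r+\theta$ it decreases. This proves (8). For (9), we have $ZU_M^*(1,w)=bw$ and, by (6),

$$
Z\big(1-U_N^*(1,w)\big)=b+\int_0^rtq(t)\,dt+c(r+\theta w)=\frac{1+(1+b)w}{n}.
$$

The function $z\mapsto z-U_N^*(z,w)$ is nonnegative and nondecreasing, and $U_M^*$ is nonincreasing in its first argument. Keeping only the highest bidder in the sum over $M_2$, the left side of (2) is therefore at most

$$
n\big(1-U_N^*(1,w)\big)-U_M^*(1,w)=\frac{1+w}{Z}.
$$

So (2) holds with $\rho=1/Z$. Its mirror follows from (8) in the same way.

Branch 2 alone satisfies (2) and its mirror with $\rho=n$. For general $\varepsilon$, linearity gives $\rho=(1+n\varepsilon)/(Z+\varepsilon)$. Proposition 2 completes the proof. ∎

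**Example 2.** For $m=n$, a solution of (6) is $(r,\theta,b)=(0,1,1/n)$. With $\varepsilon=0$, each side is served with its highest bid as the cap with probability $\frac n{3n+1}$. With the remaining probability $\frac{n+1}{3n+1}$, the two highest bids compete in a second-price auction.

### 3.3 Lower Bounds for Social Cost

Let $f$ be a $(1+2\rho)$-approximation. For $v,w\in[0,1]$, let $I(v,w)$ be the instance with $x_1=\frac{1-v}2$, $y_1=\frac{1+w}2$, and all other agents at their own facilities. Let $U_N(v,w)$ and $U_M(v,w)$ be the utilities of the two distinguished agents under $f$.

**Proposition 5.** *If $f$ is SGSP, then for all $v,w\in[0,1]$,*

$$
\begin{aligned}
m\big(1-U_M(v,1)\big)-U_N(v,1)&\le\rho(1+v),\\
n\big(1-U_N(1,w)\big)-U_M(1,w)&\le\rho(1+w).
\end{aligned}\tag{10}
$$

*For $m=n=1$, no incentive assumption is needed.*

*Proof.* In $I(v,1)$, let the other $m-1$ agents of $M$ report location $1$. They are indifferent, so by SGSP neither distinguished agent gains.

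Now regard these reports as the true instance. All agents of $M$ share a location, so each has utility at most $U_M(v,1)$. The social cost is at least

$$
\frac{1+v}2-U_N(v,1)+m\big(1-U_M(v,1)\big),
$$

whereas $SC(1)=\frac{1+v}2$. This gives the first inequality, and the second is its mirror. If $m=n=1$, nobody is moved. ∎

**Theorem 3.** *For $1\le m\le n$, no randomized SGSP mechanism has an approximation ratio below $\gamma(m,n)$ for the social cost.*

*Proof.* We construct a weighted sum of utilities on the edges $v=1$ and $w=1$, and show that no SP mechanism makes it larger than (7) does. Comparing (10) with (8) and (9) will then give $\rho\ge1/Z$.

**Step 1: Consequences of SP.** Let $P(v,w)$ be the probability that $s<\frac12$ on $I(v,w)$, and let $Q=1-P$. By Proposition 1, an agent of $N$ with value $v'\in[0,v]$ who reports $v$ receives at least $U_N(v,w)-(v-v')P(v,w)$. Hence

$$
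U_N(v,w)-U_N(v',w)\le(v-v')P(v,w),\qquad U_N(0,w)=0 .
$$

To avoid a measurability assumption, fix $\delta>0$ with $1/\delta$ an integer. For the rest of the proof, round both arguments of $U_N,U_M,P,Q$ up to multiples of $\delta$. These become step functions, and

$$
U_N(v,w)-U_N(v',w)\le(v-v')P(v,w)+\delta,\qquad U_N(v,w)\le\int_0^vP(t,w)\,dt+\delta.\tag{11}
$$

The second inequality comes from summing the unrounded inequality along the grid. The mirrors hold for $U_M$ and $Q$, and (10) holds with an additive error of $\rho\delta$.

**Step 2: A feasibility inequality.** Let $B(\tau)=\int_0^\tau Q(1,w)\,dw$. For $\sigma,\tau\in[0,1]$, define

$$
F(\sigma,\tau)=\int_0^\sigma U_M(v,1)\,dv+\int_0^\tau U_N(1,w)\,dw+(1-\tau)U_N(\sigma,1)+(1-\sigma)B(\tau).
$$

By (11) and its mirror,

$$
\begin{aligned}
U_M(v,1)&\le\int_0^\tau Q(v,w)\,dw+(1-\tau)Q(v,1)+2\delta,\\
U_N(1,w)&\le\int_0^\sigma P(v,w)\,dv+(1-\sigma)P(1,w)+2\delta,\\
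U_N(\sigma,1)&\le\int_0^\sigma P(v,1)\,dv+\delta .
\end{aligned}
$$

Substituting these bounds and using $P+Q=1$ gives

$$
F(\sigma,\tau)\le\sigma+\tau-\sigma\tau+5\delta.\tag{12}
$$

Define $F^*$ by the same formula, using $U_N^*,U_M^*$ and the constant $b/Z$ in place of $Q(1,\cdot)$. We check that $F^*=\sigma+\tau-\sigma\tau$ on the two segments

$$
\{(\sigma,0):0\le\sigma\le r\}\quad\text{and}\quad\{(r+\theta\tau,\tau):0\le\tau\le1\}.
$$

On the first, this follows from $ZU_M^*(v,1)=Z-p(v)$ and $ZU_N^*(\sigma,1)=\int_0^\sigma p$. On the second, put $a=p(r)$ and $A=\int_0^rp$. The four terms of $ZF^*$ are

$$
Zr-A+(b+c)\theta\tau-\tfrac12c\theta\tau^2,\qquad\tau\big(A+(a+c)(1-r)\big)-\tfrac12c\theta\tau^2,
$$

$$
(1-\tau)(A+a\theta\tau),\qquad(1-r-\theta\tau)b\tau .
$$

Since $a+b+c=Z$, their sum is $Z\big(r+\theta\tau+(1-r)\tau-\theta\tau^2\big)$, as required. Thus $F\le F^*+5\delta$ on both segments.

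**Step 3: Averaging along the segments.** Let $\alpha=\theta/m$ and $h(\tau)=(1-\tau)^\alpha$. Define $\omega(v)=e^{(r-v)/m}$ on $[0,r]$, and $\omega(r+\theta\tau)=h(\tau)$ for $\tau\in[0,1]$. Set

$$
T=\frac1m\int_0^r\omega(\sigma)F(\sigma,0)\,d\sigma+\int_0^1\alpha(1-\tau)^{\alpha-1}F(r+\theta\tau,\tau)\,d\tau,
$$

$$
J=\int_0^{r+\theta}\omega(v)\Big(U_M(v,1)+\frac{U_N(v,1)}m\Big)dv+\int_0^1h(w)\Big(U_N(1,w)+\frac{U_M(1,w)}n\Big)dw .
$$

Define $T^*$ and $J^*$ from the starred functions. The weights in $T$ are nonnegative and integrable, so Step 2 gives $T\le T^*+O(\delta)$.

Expand $T$ and exchange the order of integration. The coefficients are as follows.

- The coefficient of $U_M(v,1)$ is $1+\frac1m\int_v^r\omega=\omega(v)$ for $v\le r$. For $v=r+\theta t$ it is $h(t)=\omega(v)$.
- The coefficient of $U_N(1,w)$ is $h(w)$.
- The coefficient of $U_N(v,1)$ is $\omega(v)/m$ on both segments, because $\alpha\,d\tau=dv/m$ on the second.

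Consequently,

$$
T=J-\frac1n\int_0^1h(\tau)U_M(1,\tau)\,d\tau+R,\qquad R=\int_0^1\alpha(1-\tau)^{\alpha-1}(1-r-\theta\tau)B(\tau)\,d\tau.\tag{13}
$$

To evaluate $R$, integrate by parts, split $h=\tau h+(1-\tau)h$, and integrate the second part by parts again:

$$
\int_0^1\alpha(1-\tau)^{\alpha-1}B\,d\tau=\int_0^1h\,Q(1,\tau)\,d\tau=\int_0^1h\,\tau Q(1,\tau)\,d\tau+(1+\alpha)\int_0^1hB\,d\tau .
$$

Writing $1-r-\theta\tau=(1-r-\theta)+\theta(1-\tau)$, we obtain

$$
R=(1-r-\theta)\int_0^1h\,\tau Q(1,\tau)\,d\tau+\big((1-r-\theta)(1+\alpha)+\theta\alpha\big)\int_0^1hB\,d\tau .
$$

The two coefficients are nonnegative and sum to $\Delta+1/n$. By the mirror of (11), both $\tau Q(1,\tau)$ and $B(\tau)$ are at least $U_M(1,\tau)-\delta$. Since $\Delta\ge0$, (13) yields

$$
T\ge J+\Delta\int_0^1h(\tau)U_M(1,\tau)\,d\tau-O(\delta)\ge J-O(\delta).
$$

For the starred functions, $\tau Q(1,\tau)$, $B(\tau)$ and $U_M^*(1,\tau)$ all equal $b\tau/Z$. The same identities and $b\Delta=0$ then give $T^*=J^*$. Therefore $J\le J^*+O(\delta)$.

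**Step 4: Comparing the ratios.** By (10), (9) and the equality case of (8),

$$
J-J^*\ge\Big(\frac1Z-\rho\Big)\Big(\int_0^{r+\theta}\omega(v)\frac{1+v}m\,dv+\int_0^1h(w)\frac{1+w}n\,dw\Big)-O(\delta).
$$

The second factor is positive and does not depend on $\delta$. Letting $\delta\to0$ gives $\rho\ge1/Z$. ∎

The smallest case of this argument shows that Mechanism 1 is optimal.

**Corollary 1.** *For all $m,n\ge1$, the optimal approximation ratio of a randomized GSP mechanism for the social cost is $3/2$.*

*Proof.* Fix all but one agent on each side at their own facilities. This gives an SP mechanism for two agents whose ratio is no larger. For $m=n=1$, the proofs of Proposition 5 and Theorem 3 use only SP, and $\gamma(1,1)=3/2$. Theorem 1 gives the matching upper bound. ∎

Finally, we show that the deterministic $(1+2m)$-approximation of Qin et al. [2026, Theorem 9] cannot be improved.

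**Theorem 4.** *For $1\le m\le n$, no deterministic SGSP mechanism has an approximation ratio below $1+2m$ for the social cost.*

*Proof.* Let $f$ be a deterministic SGSP $(1+2\rho)$-approximation. If $x_1=0$ and every other agent is at her own facility, the optimum is zero, so $f$ returns $0$.

Let $v,w\in(0,1]$, and suppose $f$ returns $s\le\frac12$ on $I(v,w)$. Then $U_M(v,w)=0$. The two distinguished agents can force $s=0$ by reporting the instance above, so SGSP requires $U_N(v,w)=v$. By Proposition 1, $s\in[0,\frac12)$. Together with the mirror argument, this shows that the output always lies in $[0,\frac12)$ or in $(\frac12,1]$.

The first interval gives every active agent of $N$ positive utility, and the second gives her zero. By SP, the interval chosen does not depend on $v$. Likewise, it does not depend on $w$.

If it is always the first, (10) gives $m-v\le\rho(1+v)$ for all $v\in(0,1]$, so $\rho\ge m$. If it is always the second, then $\rho\ge n\ge m$. ∎

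## 4 Conclusions and Open Problems

We determined the optimal social cost ratios of randomized GSP, randomized SGSP and deterministic SGSP mechanisms for locating a free bridge between two lines with one facility each. Under GSP, the randomized ratio is $3/2$ for all population sizes. Under SGSP, indifferent agents may join a coalition, and the ratio grows linearly with the smaller population even with randomization.

When the solution of (6) has $b=0$, our mechanism only approaches $\gamma(m,n)$, and we do not know whether the infimum is attained. Both mechanisms also use bridge locations outside the interval between the facilities. It would be interesting to find the optimal ratios when the bridge must lie in that interval, or when the cost of crossing depends on its location.

## A Supplementary Material: Deferred Proofs

**Proof of Proposition 3.** Let $K$ be the set of nonnegative triples $(r,\theta,b)$ that satisfy (6), except possibly for $b\Delta=0$. On $K$ we have $b\le1/n$, and hence

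$$
0<\theta^2=\frac{1+b}{nq(r)}\le\frac mn\cdot\frac{1+1/n}{1+1/m}\le\frac mn .
$$

The condition $\Delta\ge0$ then forces $r+\theta\le1$. Thus $K$ is compact.

For $r=0$, the first two equations give $b=1/n$ and some $\theta\le1$. There $\Delta=(2-\frac1n)-\theta(2-\frac1m)\ge0$, so $K$ is nonempty.

Choose a point of $K$ with the largest $r$. Eliminating $b$ from the first two equations gives

$$
q(r)(n\theta^2+r\theta)=1+\frac1n-\int_0^rtq(t)\,dt .
$$

The right side is positive at the chosen point. Near it, the positive root $\theta$ and the resulting $b$ and $\Delta$ depend continuously on $r$. If both $b$ and $\Delta$ were positive, we could increase $r$ within $K$. Hence $b\Delta=0$. ∎

**Proof of Proposition 4.** For $m=n$, the solution $(0,1,1/n)$ gives $Z=(3n+1)/n^2$.

Now let $m\to\infty$ and $m/n\to\mu$. Then $mq\to1$ uniformly on $[0,1]$. The quantities $r,\theta,mb$ lie in $[0,1]$. Consider any subsequential limit $(\bar r,\bar\theta,\beta)$, and put $\sigma=\bar r+\bar\theta\le1$. System (6) gives

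$$
\bar\theta^2=\mu,\qquad\beta+\bar\theta\bar r+\frac{\bar r^2}{2}=\mu,\qquad\beta(1-\sigma)=0 .
$$

Thus $2\beta=3\mu-\sigma^2$. Since $\beta\ge0$, it follows that $\sigma=\min\{1,\sqrt{3\mu}\}$. Along the subsequence, $mZ\to1+\sigma+\beta$. This equals $\frac32(1+\mu)$ for $\mu\ge\frac13$ and $1+\sqrt{3\mu}$ otherwise, which proves (1).

For fixed $m$ and $n\to\infty$, the second equation of (6) gives $b,r\to0$, and Proposition 3 gives $\theta\to0$. Hence $Z\to1/m$. ∎
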